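\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Limits of acceleration with inexact oracle of degree $q$:\\ a phase transition at $q=2/3$ for constrained convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex problems with an inexact oracle of degree $q$, the known error bound of the fast proximal gradient method tends to zero only if $q>2/3$. We show that this threshold is intrinsic. We define the total stride $T$ of a method, which measures how far its queries leave the convex hull of the earlier ones. For randomized methods with $k$ oracle calls and total stride $T$, in unrestricted dimension, we prove a lower bound on the error, and we match it up to an absolute constant when $T\ge 8\ln(k+1)$. For $q\le 2/3$ the worst-case error is $\Omega(T^{-q/2})$, however many calls are made. Thus, for $0<q\le2/3$, schemes that query running averages with weights $\mathcal O(1/t)$ need exponentially many calls, while the proximal gradient method needs polynomially many. We also prove that no step sizes fixed in advance, with the standard coupling to the momentum, improve the order of the known last-iterate bound of the fast method beyond what early stopping gives. The hard instances use order constraints. On boxes, we show that the threshold disappears.
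\end{abstract}

\section{Introduction}
Accelerated gradient methods are a standard tool for large convex problems, but they are sensitive to errors in the first-order information. We study this sensitivity for the composite problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\mathbb E} f(x):=F(x)+h(x),
\end{equation}
where $\mathbb E$ is a Euclidean space, $F:\mathbb E\to\mathbb R$ is convex, and $h$ is a known proper closed convex function with domain $Q$. We are given $x_0\in Q$ within distance $R$ of a minimizer $x^*$. Following Nabou, Glineur and Necoara \cite[Definition 3]{NGN}, an oracle of degree $q\in[0,2)$ returns at $y\in Q$ the value $F(y)$ and a vector $g(y)$ such that
\begin{equation}\label{eq:oracle}
0\le D(x,y):=F(x)-F(y)-\langle g(y),x-y\rangle\le\omega(\norm{x-y})\quad\forall x\in Q,\qquad \omega(r):=\tfrac L2r^2+\delta r^q.
\end{equation}
For $q=0$ this is the oracle of Devolder, Glineur and Nesterov \cite{DGN} with exact function values. In \cite{NGN}, the inexact proximal gradient method (I-PGM) and its fast version (FI-PGM) are shown to have, respectively, the errors
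\begin{equation}\label{eq:known}
\mathcal O\Big(\frac{LR^2}{k}+\frac{\delta R^q}{k^{q/2}}\Big)\qquad\text{and}\qquad \mathcal O\Big(\frac{LR^2}{k^2}+\frac{\delta R^q}{k^{3q/2-1}}\Big).
\end{equation}
The same rates are given in \cite{Alk} for adaptive methods. The second one tends to zero only for $q>2/3$. It comes from a reduction to degree zero, so the threshold could be an artifact of the proof.

The available lower bounds do not decide this question. For $q\ge1$, the second rate is optimal by the theory of H\"older smooth minimization \cite{NN,GN,DG}. For $q=0$, it is proved in \cite{DGN} that a guarantee $\mathcal O(LR^2/k^p+k^s\delta)$ requires $s\ge p-1$, and intermediate methods attain this relation \cite{DGN2}. Zoll and Grimmer \cite{ZG} give interpolation theorems and optimized methods for inexactly smooth functions on the whole space. To our knowledge, the value $2/3$ has not appeared in any lower bound for \eqref{eq:prob}--\eqref{eq:oracle}. Does anything happen at this degree, and for which methods?

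We answer by measuring a second resource besides the number $k$ of calls. The \emph{stride} of a query is the weight that must be put on a new feasible point in order to form the query from earlier ones (Definition \ref{def:stride}). The total stride $T$ is at most $k$, and it is $\mathcal O(\ln k)$ for many accelerated and universal schemes. We show that, in unrestricted dimension, the best possible error is of the order of
\begin{equation}\label{eq:Psi}
\Psi(k,T):=\min_{1/k\le\tau\le1}\ \frac1\tau\,\omega\Big(\tau R\sqrt{\max\{1/k,\ \tau/T\}}\Big).
\end{equation}
The lower bound holds for $1\le T\le k$ and for randomized methods that know $Q$ (Theorem \ref{th:lower}). The upper bound holds for $8\ln(k+1)\le T\le k$ (Theorem \ref{th:upper}). For $L=0$, the function minimized in \eqref{eq:Psi} is a multiple of $\tau^{q-1}$ for $\tau\le T/k$ and of $\tau^{3q/2-1}$ for $\tau\ge T/k$. Hence
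\begin{equation}\label{eq:phases}
\Psi(k,T)=\delta R^q\cdot
\begin{cases}
T^{-q/2}, & 0\le q\le 2/3,\\
T^{q-1}\,k^{1-3q/2}, & 2/3\le q\le1,\\
k^{1-3q/2}, & 1\le q<2,
\end{cases}
\end{equation}
and $L>0$ can only increase $\Psi$. In \eqref{eq:phases}, only the calls matter above degree $1$, and only the stride matters below degree $2/3$. In between, one can be traded for the other.

Two further results complete the picture. When $Q$ is a box, an accelerated scheme with logarithmic stride attains both rates in \eqref{eq:known}, so the threshold is caused by the feasible set (Theorem \ref{th:box}). On general sets, for any step sizes fixed in advance and coupled to the momentum in the standard way, the last iterate of FI-PGM cannot beat the second rate in \eqref{eq:known}, minimized over the stopping time, by more than a constant factor (Theorem \ref{th:fast}).

\section{Notations and preliminaries}
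Throughout, $L\ge0$, $\delta>0$, $R>0$ and $q\in[0,2)$, with $0^0=1$. An \emph{instance} is a tuple $(F,h,g,x_0)$ as in the introduction, in any finite dimension. The norm is Euclidean and inequalities between vectors are componentwise. We write $e_i$ for the coordinate vectors, $\one$ for the vector of ones, $\one_I$ for the indicator vector of an index set $I$, $\Pi_Q$ for the projection onto $Q$, and $s_+=\max\{s,0\}$. The function $\omega$ is nondecreasing and $\omega(r)/r^2$ is nonincreasing. Therefore
\begin{equation}\label{eq:omega}
\omega(s)\le\omega(r)\big(1+s^2/r^2\big),\qquad \omega(r)\le4\,\omega(r/2)\qquad\forall s\ge0,\ r>0.
\end{equation}

Our constructions use the set of monotone vectors and a modulus with parameter $\sigma\in(0,1]$:
\[
M:=\{u\in\mathbb R^n:\ 1\ge u_1\ge\dots\ge u_n\ge0\},\qquad \kappa_\sigma(d):=\min\{d,\ (\sigma d^2)^{1/3},\ 1\}.
\]
For $u\in\mathbb R^n$ we put $u_0:=1$. Note that $\kappa_\sigma(d)=d$ for $d\le\sigma$, while $\kappa_\sigma(d)=\min\{(\sigma d^2)^{1/3},1\}\ge\sigma$ for $d\ge\sigma$. The exponent $2/3$ comes from the next lemma: to raise a monotone vector at the foot of a gentle ramp, one has to fill a whole triangle.

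\begin{lemma}\label{lem:ramp}
Let $u,u'\in M$ and $1\le i\le n$. Assume that $u_j\le\sigma(i+1-j)$ for $0\le j\le i$ and that $d:=\norm{u'-u}\ge\sigma$. Then $u'_i\le\frac52\kappa_\sigma(d)$.
\end{lemma}
\begin{proof}
For $1\le l\le i$, monotonicity gives $u'_{i+1-l}-u_{i+1-l}\ge u_i'-\sigma l$. For $l>i$, the assumption with $j=0$ gives $\sigma l\ge1\ge u_i'$. Hence
\[
d^2\ge\sum_{l\ge1}(u_i'-\sigma l)_+^2\ge\int_1^\infty(u_i'-\sigma s)_+^2\,ds=\frac{(u_i'-\sigma)_+^3}{3\sigma}.
\]
Thus $u_i'\le\sigma+(3\sigma d^2)^{1/3}\le\frac52(\sigma d^2)^{1/3}$. Since also $u_i'\le1$, the claim follows.
\end{proof}

The second lemma compares this modulus with $\omega$.

\begin{lemma}\label{lem:cases}
Let $1\le T\le k$, $\sigma=T/k$ and $\Psi=\Psi(k,T)$.
\begin{itemize}
\item[(a)] If $q\le1$ and $\Psi\ge LR^2/k^2$, then $\Psi\,\kappa_\sigma(d)\le2\,\omega(dR/\sqrt k)$ for all $d\ge0$.
\item[(b)] Otherwise, $\Psi\min\{kd^2,d\}\le2\,\omega(dR/\sqrt k)$ for all $d\ge0$.
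\end{itemize}
\end{lemma}
\begin{proof}
Let $r=Rk^{-3/2}$, so that $dR/\sqrt k=kdr$. Taking $\tau=1/k$ in \eqref{eq:Psi} gives
\[
\Psi\le k\,\omega(r)=LR^2/(2k^2)+k\delta r^q.
\]

(a) If $d\ge1/k$, take $\tau=\kappa_\sigma(d)\in[1/k,1]$ in \eqref{eq:Psi}. From $\tau\le d$ and $\tau^3\le\sigma d^2$ we get $\tau^2\max\{1/k,\tau/T\}\le d^2/k$, so $\Psi\tau\le\omega(dR/\sqrt k)$. Now let $d<1/k$. The assumption on $\Psi$ implies $\Psi\le2k\delta r^q$, and then $\Psi d\le2\delta(kd)r^q\le2\delta(kdr)^q$.

(b) If $\Psi<LR^2/k^2$, then $\Psi kd^2\le L(dR/\sqrt k)^2$. If $q>1$, then $\omega(kdr)\ge\min\{k^2d^2,kd\}\,\omega(r)\ge\Psi\min\{kd^2,d\}$.
\end{proof}

\section{Methods with bounded total stride}
A method knows $h,x_0,L,\delta,q$ and $R$. It calls the oracle at points $p_1,p_2,\ldots\in Q$, chosen adaptively and possibly at random, and returns an arbitrary point $\hat x\in Q$. Its computations between calls are unrestricted. We set $p_0=x_0$.

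\begin{definition}\label{def:stride}
The \emph{stride} of the $t$-th call is
\[
s_t:=\inf\big\{s\in[0,1]:\ p_t\in(1-s)\conv\{p_0,\dots,p_{t-1}\}+sQ\big\}.
\]
A \emph{$(k,T)$-method} makes at most $k$ calls and has $\sum_ts_t\le T$ in every run. We denote by $\mathcal E(k,T)$ the infimum, over all $(k,T)$-methods, of the supremum over all instances of the expected value of $f(\hat x)-f^*$.
\end{definition}

\begin{example}[Unrestricted methods]
Every method with $k$ calls, and in particular I-PGM, is a $(k,k)$-method.
\end{example}

\begin{example}[Averaging schemes]\label{ex:avg}
Let $c\ge1$ and $y_0=x_0$. Suppose that iteration $t$ calls the oracle only at the two points
\begin{equation}\label{eq:avg}
x_t,\ y_t\in(1-\tau_t)y_{t-1}+\tau_tQ,\qquad 0\le\tau_t\le\min\{1,c/t\}.
\end{equation}
We count both points as calls even if only one is used. Then $k$ iterations have total stride at most $2c(1+\ln k)$, whatever rule selects the two points of $Q$. The accelerated schemes of Tseng \cite{Tse} and Lan \cite{Lan} have this form when all their iterates are formed by averaging with $\tau_t=2/(t+1)$. So do anytime online-to-batch conversion with polynomial weights and any online learner \cite{Cut}, and the universal fast method of \cite{Rod}.
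\end{example}

\section{Complexity analysis}
In this section we prove matching bounds on $\mathcal E(k,T)$. We then show that box constraints are easier.

\subsection{Lower bound}
We use a chain of coordinates that must be discovered in order, as in \cite{NY}. The chain is hidden in a tree, in the spirit of the string guessing argument of \cite{BGP}. The new ingredient is a function that is almost linear on $M$ and whose subgradient deviates substantially only at the foot of a ramp, where Lemma \ref{lem:ramp} applies.

Fix $1\le T\le k$ and let $\Psi=\Psi(k,T)$, $\sigma=T/k$, $n=4k$ and $\zeta=\sigma^2/(32n)$. For an integer $P\ge1$, call $u\in M$ \emph{$P$-bounded} if
\[
u_j\le\sigma(P-j)_++\zeta\qquad\text{for }0\le j\le n.
\]

\begin{lemma}\label{lem:hard}
There are a convex function $\Phi:\mathbb R^n\to\mathbb R$ and a selection $G(u)\in\partial\Phi(u)$ such that:
\begin{itemize}
\item[(i)] $D_\Phi:=\Phi(u')-\Phi(u)-\langle G(u),u'-u\rangle\le\frac{32}{\Psi}\,\omega(dR/\sqrt k)$ for all $u,u'\in M$, where $d=\norm{u'-u}$;
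\item[(ii)] $\Phi(u)-\Phi(\one)\ge\frac34-u_n$ for all $u\in M$;
\item[(iii)] for $P<n$ and $P$-bounded $u$, the pair $(\Phi(u),G(u))$ is determined by $u_1,\dots,u_P$, and $G(u)_j=0$ for $j>P$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider first case (a) of Lemma \ref{lem:cases}. Let $\eta=\sigma/(8n)$ and define
\[
\psi_l(u)=\max_{0\le j\le l}\{u_j-\sigma(l+1-j)\},\qquad b_i=\eta\sum_{l=1}^{i-1}\psi_l,\qquad \phi_i(u)=-u_i+b_i(u),\qquad \Phi=\max_{1\le i\le n}\phi_i.
\]
Each $\psi_l$ is convex and $1$-Lipschitz in the maximum norm, and $|\psi_l|\le1$ on $M$. Hence $|b_i|\le\sigma/8$ on $M$, and the subgradients of $b_i$ have $\ell_1$-norm at most $\sigma/8$. Let $i$ be the smallest index with $\phi_i(u)=\Phi(u)$, let $\xi$ be the subgradient of $b_i$ at $u$ of least norm, and set $G(u)=-e_i+\xi$. We will use the identity
\begin{equation}\label{eq:diff}
\phi_{l+1}(u)-\phi_l(u)=u_l-u_{l+1}+\eta\,\psi_l(u),\qquad 1\le l<n.
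\end{equation}

For (i), it suffices by Lemma \ref{lem:cases} to show that $D_\Phi\le3\kappa_\sigma(d)$. Since $\norm{G}\le9/8$, we have $D_\Phi\le\frac94d$, which settles the case $d\le\sigma$. Let $d\ge\sigma$. We have $\Phi(u')\le-u_n'+\sigma/8$ and
\[
\Phi(u)+\langle G(u),u'-u\rangle=-u_i'+b_i(u)+\langle\xi,u'-u\rangle\ge-u_i'-\sigma/4.
\]
Hence $D_\Phi\le u_i'-u_n'+\frac38\kappa_\sigma(d)$, which is enough if $i=n$. If $i<n$, then $\phi_{i+1}(u)\le\phi_i(u)$ and $u_i\ge u_{i+1}$, so \eqref{eq:diff} gives $\psi_i(u)\le0$. This is the assumption of Lemma \ref{lem:ramp}. Thus $u_i'\le\frac52\kappa_\sigma(d)$, and (i) follows.

Property (ii) follows from $\Phi(u)\ge-u_n-1/8$ and $\Phi(\one)\le-7/8$.

For (iii), let $P\le l<n$. Then $u_l\le\zeta$ and $\psi_l(u)\le\zeta-\sigma$. Since $\eta\sigma=4\zeta$, the difference \eqref{eq:diff} is at most $2\zeta-4\zeta<0$. So all maximizing indices are at most $P$, and the corresponding functions $\phi_i$ depend only on $u_1,\dots,u_P$.

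In case (b) we use a smoothed maximum, in the manner of \cite{GN}. Let $\gamma=1/(4n)$ and
\[
\Phi(u)=\max\Big\{-\sum_{i=1}^n\pi_i(u_i+\gamma i)-\frac\gamma4\norm\pi^2:\ \pi\ge0,\ \langle\one,\pi\rangle=1\Big\}.
\]
The gradient $G(u)=-\pi(u)$, where $\pi(u)$ is the maximizer, is $(2/\gamma)$-Lipschitz and has norm at most $1$. Hence $D_\Phi\le\min\{16kd^2,2d\}$, and Lemma \ref{lem:cases} gives (i). Property (ii) follows from $\Phi(u)\ge-u_n-1/4-\gamma/4$ and $\Phi(\one)\le-1-\gamma$. Finally, let $u$ be $P$-bounded and suppose that $\pi_i(u)>0$ for some $i>P$. Optimality gives
\[
u_i+\gamma i+\tfrac\gamma2\pi_i\le u_P+\gamma P+\tfrac\gamma2\pi_P,
\]
so $\gamma\le\zeta+\gamma/2$. This is false, since $\zeta\le\gamma/8$. Thus $\pi(u)$ is supported on the first $P$ coordinates and solves the problem restricted to them, which proves (iii).
\end{proof}

\begin{theorem}\label{th:lower}
For every integer $k\ge1$ and every $T\in[1,k]$,
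\[
\mathcal E(k,T)\ge\Psi(k,T)/512.
\]
The bound holds already when $h$ is the indicator function of a polytope that depends only on $k$, $T$ and $R$.
\end{theorem}
\begin{proof}
Take the complete rooted tree of depth $n$ in which each inner node has $B=\lceil2(k+1)/\zeta\rceil$ children. The coordinates of $\mathbb E$ are indexed by the nodes other than the root. Let $W$ be the convex hull of $0$ and the indicator vectors of all paths that start at the root. The entries of any $w\in W$ are nonnegative, are nonincreasing along each branch, and sum to at most $1$ on each level. Let $x_0=0$ and let $h$ be the indicator function of $Q=(R/\sqrt n)W$. All points of $Q$ have norm at most $R$.

Choose a branch $v_1,\dots,v_n$ uniformly at random. For $x=(R/\sqrt n)w$, put
\[
u(x)=(w_{v_1},\dots,w_{v_n}),\qquad F(x)=\epsilon\,\Phi(u(x)),\qquad\epsilon=\Psi/128,
\]
and obtain $g$ from $G$ by the chain rule. Note that $u(Q)\subseteq M$. If $x,y\in Q$ and $d=\norm{u(x)-u(y)}$, then $\norm{x-y}\ge dR/(2\sqrt k)$. By Lemma \ref{lem:hard}(i) and \eqref{eq:omega},
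\[
0\le D(x,y)\le\tfrac14\,\omega(dR/\sqrt k)\le\omega(\norm{x-y}).
\]
So each branch defines an instance, and $f^*\le\epsilon\,\Phi(\one)$.

Fix the random seed of a $(k,T)$-method. By adding calls at $x_0$, we may assume that it makes exactly $k$ calls. Define
\[
P_0=k,\qquad P_t=P_{t-1}+1+\lfloor s_t/\sigma\rfloor.
\]
Then $P_t\le2k+T/\sigma=3k<n$. We expose the branch gradually. Until a failure, defined below, occurs, we maintain the following after call $t$: exactly the nodes $v_1,\dots,v_{P_t}$ are exposed, they determine all answers so far, and $u(p_0),\dots,u(p_t)$ are $P_t$-bounded. This holds for $t=0$, because $\sigma P_0\ge1$.

Suppose that it holds after call $t-1$. Then the exposed nodes determine $p_t=(R/\sqrt n)w$ and $s_t$. Expose the branch up to level $P_t$, and declare a \emph{failure} if $u_{P_{t-1}+1}(p_t)>\zeta$. Fewer than $1/\zeta$ children of $v_{P_{t-1}}$ carry an entry of $w$ larger than $\zeta$. So the conditional probability of failure is at most $1/(B\zeta)$.

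If there is no failure, then $u_j(p_t)\le\zeta$ for all $j>P_{t-1}$, by monotonicity. Next, convex combinations of $P_{t-1}$-bounded vectors are $P_{t-1}$-bounded. Hence Definition \ref{def:stride} gives
\[
u_j(p_t)\le\sigma(P_{t-1}-j)+\zeta+s_t\le\sigma(P_t-j)+\zeta\qquad\text{for }j\le P_{t-1}.
\]
Thus $u(p_t)$ is $P_t$-bounded. By Lemma \ref{lem:hard}(iii), the exposed nodes determine the answer at $p_t$, which completes the induction.

Apply the same failure test to the output $\hat x$ at level $P_k+1$. With probability at least $1-(k+1)/(B\zeta)\ge1/2$, none of the $k+1$ tests fails. Then $u_n(\hat x)\le\zeta\le1/4$, and Lemma \ref{lem:hard}(ii) gives $f(\hat x)-f^*\ge\epsilon/2$. Averaging over the seed, we find a branch for which the expected error is at least $\epsilon/4$.
\end{proof}

Combining Theorem \ref{th:lower} with \eqref{eq:phases} and Example \ref{ex:avg} gives the following result.

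\begin{corollary}\label{cor:avg}
Let $k\ge2$ and $L\ge0$. After $k$ iterations, every scheme of the form \eqref{eq:avg}, with any output rule, has worst-case expected error
\[
\Omega\Big(\frac{\delta R^q}{(\ln k)^{q/2}}\Big)\ \text{ if }0\le q\le\tfrac23,\qquad\quad
\Omega\Big(\frac{\delta R^q}{k^{3q/2-1}(\ln k)^{1-q}}\Big)\ \text{ if }\tfrac23\le q\le1,
\]
where the constants depend only on $c$.
\end{corollary}

Hence, for $0<q\le2/3$ and small $\varepsilon$, these schemes need $\exp\big(\Omega((\delta R^q/\varepsilon)^{2/q})\big)$ iterations to guarantee accuracy $\varepsilon$, even with adaptive step sizes. By \eqref{eq:known}, I-PGM needs only $\mathcal O(LR^2/\varepsilon+(\delta R^q/\varepsilon)^{2/q})$.

\begin{remark}
Theorem \ref{th:lower} also applies to the oracle of \cite{DGN}. For $q=0$ and every $k$,
\[
\Psi(k,T)\ge\min_{\tau>0}\Big\{\frac{LR^2\tau^2}{2T}+\frac\delta\tau\Big\}=\frac32\Big(\frac{LR^2\delta^2}{T}\Big)^{1/3}.
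\]
So a guaranteed error $\mathcal O(\delta)$ requires total stride $\Omega(LR^2/\delta)$, which is the iteration count of the plain gradient method.
\end{remark}

\subsection{Upper bound}
We use the accelerated scheme of \cite{AT,Tse} with a cap $\theta$ on the momentum. The idea of limiting acceleration to gain robustness is that of the intermediate methods \cite{DGN2}. The version below has a stride that is easy to bound.

\begin{algorithm}[Averaging scheme with capped momentum]\label{alg:cap}
Given $\Lambda>0$, $\theta\in[1,\infty]$ and $m\ge1$, set $y_0=z_0=x_0$. For $t=1,\dots,m$ do:
\begin{enumerate}
\item Set $\theta_t=\min\{(t+1)/2,\theta\}$ and $x_t=(1-1/\theta_t)y_{t-1}+z_{t-1}/\theta_t$.
\item Compute $z_t=\prox_{(\theta_t/\Lambda)h}\big(z_{t-1}-(\theta_t/\Lambda)g(x_t)\big)$.
\item Set $y_t=(1-1/\theta_t)y_{t-1}+z_t/\theta_t$ and evaluate $f(y_t)$.
\end{enumerate}
Return the point $\hat x\in\{y_1,\dots,y_m\}$ with the smallest value of $f$.
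\end{algorithm}

The algorithm makes $2m$ calls, with total stride at most
\begin{equation}\label{eq:stride}
2\sum_{t=1}^m1/\theta_t\le2m/\theta+4\ln(m+1).
\end{equation}
Write $\Delta_t=z_t-z_{t-1}=\theta_t(y_t-x_t)$. The next estimate follows the usual analysis of such schemes.

\begin{lemma}\label{lem:energy}
Algorithm \ref{alg:cap} satisfies
\[
\Big(\sum_{t=1}^m\theta_t\Big)\big(f(\hat x)-f^*\big)\le\frac\Lambda2R^2+\sum_{t=1}^m\Big(\theta_t^2D(y_t,x_t)-\frac\Lambda2\norm{\Delta_t}^2\Big).
\]
\end{lemma}
\begin{proof}
The convex function $\lambda_t(x)=F(x_t)+\langle g(x_t),x-x_t\rangle+h(x)$ satisfies $\lambda_t\le f$ on $Q$. Hence
\[
f(y_t)=\lambda_t(y_t)+D(y_t,x_t)\le(1-1/\theta_t)f(y_{t-1})+\lambda_t(z_t)/\theta_t+D(y_t,x_t).
\]
The optimality condition of the proximal step gives
\[
\lambda_t(z_t)\le f^*+\frac{\Lambda}{2\theta_t}\big(\norm{z_{t-1}-x^*}^2-\norm{z_t-x^*}^2-\norm{\Delta_t}^2\big).
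\]
With $E_t=f(y_t)-f^*$, we obtain
\[
\theta_t^2E_t-\theta_t(\theta_t-1)E_{t-1}\le\frac\Lambda2\big(\norm{z_{t-1}-x^*}^2-\norm{z_t-x^*}^2-\norm{\Delta_t}^2\big)+\theta_t^2D(y_t,x_t).
\]
Sum over $t$. The term $E_0$ disappears because $\theta_1=1$. The coefficients of $E_1,\dots,E_m$ are nonnegative, because $\theta_{t+1}(\theta_{t+1}-1)\le(\theta_{t+1}-\frac12)^2\le\theta_t^2$, and they add up to $\sum_t\theta_t$.
\end{proof}

\begin{theorem}\label{th:upper}
If $8\ln(k+1)\le T\le k$, then
\[
\Psi(k,T)/512\le\mathcal E(k,T)\le257\,\Psi(k,T).
\]
\end{theorem}
\begin{proof}
Only the upper bound remains to be shown. Let $\tau$ attain the minimum in \eqref{eq:Psi} and set
\[
\theta=\frac1\tau,\qquad N=\min\{k,T\theta\},\qquad r=\frac{R}{\theta\sqrt N},\qquad\Lambda=\frac{2\omega(r)}{r^2},\qquad m=\lfloor N/4\rfloor.
\]
Then $\Psi(k,T)=\theta\omega(r)$. By \eqref{eq:stride}, Algorithm \ref{alg:cap} is a $(k,T)$-method. Since $N\ge T>4$ and $N\ge\theta$, we have $m\ge N/8\ge\theta/8$. Hence $\theta_t\ge\theta t/(16m)$ for $t\le m$, and $\sum_t\theta_t\ge\theta m/32\ge\theta N/256$. By \eqref{eq:omega},
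\[
\theta_t^2D(y_t,x_t)\le\theta\,\theta_t\,\omega(r)+\tfrac\Lambda2\norm{\Delta_t}^2.
\]
As $\frac\Lambda2R^2=\theta^2N\omega(r)$, Lemma \ref{lem:energy} gives $f(\hat x)-f^*\le256\,\theta\omega(r)+\theta\omega(r)$.
\end{proof}

\subsection{Box constraints}
The lower bound depends on the shape of $Q$. On a box, logarithmic stride already achieves the error $\mathcal O(\Psi(k,k))$, for every degree.

\begin{theorem}\label{th:box}
Let $Q$ be a product of intervals, bounded or not. Let $\tau$ attain the minimum in \eqref{eq:Psi} for $T=k$, and let $r=\tau R/\sqrt k$. Then Algorithm \ref{alg:cap} with $\theta=\infty$, $m=k$ and $\Lambda=10k\tau\,\omega(r)/r^2$ satisfies
\[
f(\hat x)-f^*\le24\,\Psi(k,k)\le24\min\Big\{\frac{LR^2}{2k}+\frac{\delta R^q}{k^{q/2}},\ \frac{LR^2}{2k^2}+\frac{\delta R^q}{k^{3q/2-1}}\Big\}.
\]
\end{theorem}
\begin{proof}
Here $\Psi:=\Psi(k,k)=\omega(r)/\tau$. We claim that
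\begin{equation}\label{eq:box}
\theta_t^2D(y_t,x_t)\le4\theta_t\Psi+\tfrac\Lambda2\norm{\Delta_t}^2.
\end{equation}
If $\theta_t\tau\le1$, this follows from \eqref{eq:omega} and $k\tau\ge1$. Let $\theta_t\tau>1$, so that $\norm{y_t-x_t}\le\tau\norm{\Delta_t}$.

The $j$-th interval contains $y_{t,j}$ and two points at distance $|\Delta_{t,j}|$ from each other. Hence it contains $y_{t,j}+\tau\Delta_{t,j}/2$ or $y_{t,j}-\tau\Delta_{t,j}/2$. In the first case let $p_j$ be that point and $p_j'=y_{t,j}$. Otherwise let $p_j'$ be the second point and $p_j=y_{t,j}$. Then $p,p'\in Q$ are within $\tau\norm{\Delta_t}/2$ of $y_t$, and $p-p'=\tau\Delta_t/2$. By \eqref{eq:oracle} and \eqref{eq:omega},
\begin{align*}
\langle g(y_t)-g(x_t),p-p'\rangle&=D(p,x_t)-D(p',x_t)-D(p,y_t)+D(p',y_t)\\
&\le\omega\big(\tfrac32\tau\norm{\Delta_t}\big)+\omega\big(\tfrac12\tau\norm{\Delta_t}\big)\le\omega(r)\Big(2+\frac{5\tau^2\norm{\Delta_t}^2}{2r^2}\Big).
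\end{align*}
Moreover,
\[
D(y_t,x_t)\le D(y_t,x_t)+D(x_t,y_t)=\frac{2}{\tau\theta_t}\langle g(y_t)-g(x_t),p-p'\rangle.
\]
Since $\theta_t\le k$, this proves \eqref{eq:box}. Now $\frac\Lambda2R^2=5k^2\Psi$ and $\sum_t\theta_t\ge k^2/4$, so Lemma \ref{lem:energy} gives $f(\hat x)-f^*\le20\Psi+4\Psi$. The last inequality of the statement follows by taking $\tau=1$ and $\tau=1/k$ in \eqref{eq:Psi}.
\end{proof}

\section{Fast inexact proximal gradient method}
FI-PGM contains a gradient step whose stride need not be small, so Corollary \ref{cor:avg} does not cover it. We treat it by a second construction, which loses no logarithmic factor. It is enough to consider the case where $h$ is an indicator function.

\begin{algorithm}[FI-PGM for constrained problems]\label{alg:fast}
Given steps $\alpha_t>0$ and weights $a_t>0$, let $A_t=\sum_{s=1}^ta_s$, $\tau_t=a_t/A_t$ and $y_0=z_0=x_0$. For $t=1,\dots,k$ compute
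\[
x_t=(1-\tau_t)y_{t-1}+\tau_tz_{t-1},\qquad y_t=\Pi_Q\big(x_t-\alpha_tg(x_t)\big),\qquad z_t=\Pi_Q\Big(x_0-\sum_{s=1}^ta_sg(x_s)\Big).
\]
\end{algorithm}

The listing in \cite{NGN} exchanges $y$ and $z$ in the convex combination. We use the order of \cite{DGN}, on which the rate in \cite[Corollary 3]{NGN} relies. We assume the coupling
\begin{equation}\label{eq:couple}
a_t\tau_t\le\alpha_t\le2a_t\tau_t.
\end{equation}
It holds for a constant step $\alpha$ with $a_t=\alpha t/2$, the choice of \cite{DGN}. It also holds for arbitrary positive steps with the usual rule $a_t^2=\alpha_tA_t$.

In the next instance the method starts at the minimizer and is pushed away along fresh coordinates. A similar device is used in \cite{Har} for the last iterate of the subgradient method. Here the objective is linear, and the errors are normal vectors of the monotone set.

\begin{lemma}\label{lem:drift}
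Assume \eqref{eq:couple}. Let $\epsilon>0$ and $H=2\sqrt{\epsilon A_k/k}$ satisfy $4\epsilon\,\kappa_{1/k}(d)\le\omega(Hd)$ for all $d\ge0$. Let
\[
n=10k,\qquad Q=HM,\qquad F(x)=\frac{\epsilon}{2nH}\langle\one,x\rangle,\qquad x_0=x^*=0.
\]
Then there is an oracle $g$ satisfying \eqref{eq:oracle} for which Algorithm \ref{alg:fast} has $f(y_k)-f^*\ge\epsilon/320$.
\end{lemma}
\begin{proof}
Divide points by $H$ and values by $\epsilon$. This multiplies all $a_t$ and $\alpha_t$ by $\epsilon/H^2$. So we may assume that $H=\epsilon=1$ and $A_k=k/4$, and we must ensure $0\le D(x,y)\le4\kappa_{1/k}(\norm{x-y})$.

We use two properties of $u=\Pi_M(v)$.
\begin{itemize}
\item[(P1)] If $v\le w$ and $w\in M$, then $u\le w$. Otherwise the componentwise minimum of $u$ and $w$ would be a point of $M$ closer to $v$.
\item[(P2)] If $1\le j\le n$ and $u_{j-1}>u_j$, then $\sum_{l\ge j}u_l\ge\sum_{l\ge j}v_l$. Indeed, $\one_{\{j,\dots,n\}}$ is then a feasible direction at $u$.
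\end{itemize}

\emph{The answers.} Let $\beta_t=\frac14\sqrt{A_t/A_k}$ and $\ell_t=\lceil a_t/\beta_t\rceil$. From $\sum_ta_t/\sqrt{A_t}\le2\sqrt{A_k}$ and $\beta_t^2=A_t/(4k)$, we get
\begin{equation}\label{eq:blocks}
\sum_{t=1}^k\ell_t\le3k,\qquad\frac{a_t}{\ell_t}\le\beta_t\le\frac14,\qquad\frac{\alpha_t}{\ell_t}\le2\tau_t\beta_t\le\min\Big\{\frac12,\frac{\ell_t}{2k}\Big\}.
\end{equation}
Put $P_0=k$ and $P_t=P_{t-1}+3\ell_t\le n$, and define
\[
I_t=\{P_{t-1}+\ell_t+1,\dots,P_{t-1}+2\ell_t\},\quad J_t=\{1,\dots,P_{t-1}+2\ell_t\},\quad G_t=\frac{\one_{J_t}}{2n}-\frac{\one_{I_t}}{\ell_t}.
\]
Run the algorithm with $G_t$ in place of $g(x_t)$, and write $\bar z_t=-\sum_{s\le t}a_sG_s$.

\emph{The iterates stay below a ramp.} The blocks $I_s$ are disjoint and $\beta_s$ is increasing, so $\bar z_t\le\beta_t\one_{J_t}$. By (P1), $z_t\le\beta_t\one_{J_t}$. Define $w^P\in M$ by $w^P_j=\min\{1/2,(P-j)_+/k\}$. We claim that
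\begin{equation}\label{eq:inv}
x_t\le w^{P_{t-1}+\ell_t},\qquad x_{t,j}=0\ \text{ for }j>P_{t-1},\qquad y_t\le w^{P_t}.
\end{equation}
Clearly $y_0\le w^{P_0}$. Assume that $y_{t-1}\le w^{P_{t-1}}$. The vector $z_{t-1}$ vanishes beyond $P_{t-1}$ and has entries at most $\beta_t\le1/4$. Together with $\tau_t\beta_t\le\ell_t/k$, this gives the first two claims. On $I_t$ we have $x_{t,j}=0$ and $P_t-j\ge\ell_t$. Hence \eqref{eq:blocks} yields
\[
x_t-\alpha_tG_t\le x_t+(\alpha_t/\ell_t)\one_{I_t}\le w^{P_t},
\]
and (P1) gives the third claim.

\emph{The answers come from an oracle.} The sum $-\sum_{l\ge j}G_{s,l}$ is positive for $j\in J_s$ and zero for $j\notin J_s$. Hence $\sum_{l\ge j}\bar z_{t,l}>0$ for $j\in J_t$. By (P2), the first zero entry of $z_t$ cannot lie in $J_t$. Thus, for $t<k$, the point $x_{t+1}\ge\tau_{t+1}z_t$ is positive on $I_t$, where $x_1,\dots,x_t$ vanish. So the query points are distinct, and we can define $g(x_t)=G_t$ and $g=\one/(2n)$ elsewhere.

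If $y$ is not a query point, then $D(\cdot,y)=0$. For $u\in M$ and $d=\norm{u-x_t}$, we have
\[
D(u,x_t)=\frac1{2n}\sum_{i\notin J_t}u_i+\frac1{\ell_t}\sum_{i\in I_t}u_i\ge0.
\]
Every index $i$ here exceeds $P_{t-1}+\ell_t>k$. If $d\le1/k$, then $u_i\le d=\kappa_{1/k}(d)$, because $x_{t,i}=0$. If $d\ge1/k$, then \eqref{eq:inv} and Lemma \ref{lem:ramp}, applied to the pair $(x_t,u)$, give $u_i\le\frac52\kappa_{1/k}(d)$. The coefficients add up to at most $3/2$, so $D(u,x_t)\le4\kappa_{1/k}(d)$.

\emph{The objective grows.} Let $S(v)=\langle\one,v\rangle$, so that $S(G_t)\le-1/2$. The first entries of $y_t$ and $z_t$ are below $1$. Hence (P2) with $j=1$ gives $S(z_t)\ge A_t/2$ and, using $\alpha_t\ge a_t\tau_t$,
\[
S(y_t)\ge S(x_t)+\alpha_t/2\ge(1-\tau_t)S(y_{t-1})+\tau_tA_t/2.
\]
Multiplying by $A_t$ and summing, we get $A_kS(y_k)\ge\frac12\sum_ta_tA_t\ge A_k^2/4$. Therefore $F(y_k)=S(y_k)/(20k)\ge1/320$.
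\end{proof}

\begin{theorem}\label{th:fast}
Let the steps and weights satisfy \eqref{eq:couple} and be fixed in advance, possibly depending on $k,L,\delta,q$ and $R$. Let $\mathcal W$ be the supremum of $f(y_k)-f^*$ for Algorithm \ref{alg:fast} over all instances in which $h$ is an indicator function. Then, for every $q\in[0,2)$,
\begin{equation}\label{eq:fast1}
\mathcal W\ge\frac{\Psi(k,1)}{2560}=\frac1{2560}\min_{m\in[1,k]}\Big\{\frac{LR^2}{2m^2}+\frac{\delta R^q}{m^{3q/2-1}}\Big\}.
\end{equation}
In particular, $\mathcal W\ge\delta R^q/2560$ for all $k$ if $q\le2/3$. If $2/3\le q\le1$, then also
\begin{equation}\label{eq:fast2}
\mathcal W\ge\max\Big\{\frac{R^2}{8A_k},\ \frac{k}{1280}\,\delta^{\frac2{2-q}}\Big(\frac{A_k}{k^2}\Big)^{\frac q{2-q}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
First take $Q=[0,R]$, $x_0=0$ and $F(x)=-bx$ with $b=R/(4A_k)$ and the exact gradient. Then $z_t\le bA_t$. Since $\alpha_t\le2a_t$, induction gives $y_t\le2bA_t$. So $y_k\le R/2$, and $\mathcal W\ge R^2/(8A_k)$ for every $q$.

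Let $\Psi=\Psi(k,1)$. The equality in \eqref{eq:fast1} is the substitution $m=1/\tau$ in \eqref{eq:Psi}. Suppose that case (a) of Lemma \ref{lem:cases} holds for $T=1$. If $A_k<2R^2/\Psi$, then $\mathcal W\ge\Psi/16$ by the first example. Otherwise take $\epsilon=\Psi/8$ in Lemma \ref{lem:drift}. Then $H\ge R/\sqrt k$, so its assumption follows from Lemma \ref{lem:cases}(a), and $\mathcal W\ge\Psi/2560$.

In case (b) we have $\Psi(k,k)\ge\Psi/2$. Indeed, if $q>1$, then $\omega(r)/r$ is nondecreasing and $\Psi(k,k)=k\,\omega(Rk^{-3/2})\ge\Psi$. If $\Psi<LR^2/k^2$, we use $\Psi(k,k)\ge LR^2/(2k^2)$. Theorem \ref{th:lower} with $T=k$ now gives $\mathcal W\ge\Psi/1024$. This proves \eqref{eq:fast1}.

Finally, for $2/3\le q\le1$ we have
\[
\kappa_{1/k}(d)\le k^{-1}\min\{kd,(kd)^{2/3}\}\le k^{q-1}d^q.
\]
Choose $4\epsilon=k\,\delta^{2/(2-q)}(A_k/k^2)^{q/(2-q)}$. Then $H=k(\delta A_k/k^2)^{1/(2-q)}$ and $4\epsilon k^{q-1}=\delta H^q$. So Lemma \ref{lem:drift} applies and yields \eqref{eq:fast2}.
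\end{proof}

\begin{remark}
Consider the step $\alpha=1/(L+q\rho)$ of \cite{NGN} with $a_t=\alpha t/2$, so that $A_k=\alpha k(k+1)/4$. For $\rho\ge L$, the two terms in \eqref{eq:fast2} are of order $(L+q\rho)R^2/k^2$ and $k\,\delta^{2/(2-q)}\rho^{-q/(2-q)}$. These are the two terms of \cite[Corollary 3]{NGN}. Hence, for $2/3\le q\le1$, that corollary is tight up to an absolute constant for every positive $\rho\ge L$, including its linear accumulation of errors.
\end{remark}

\begin{remark}
All our lower bounds are worst-case statements at a given horizon, and the instances depend on $k$. The polytope of Theorem \ref{th:lower} has dimension $\exp(\mathcal O(k\ln(k+1)))$, whereas Lemma \ref{lem:drift} uses dimension $10k$. We do not claim that Theorem \ref{th:lower} is tight for $T<8\ln(k+1)$, and Theorem \ref{th:fast} does not cover steps chosen by line search.
\end{remark}

\end{document}
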